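\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
\newtheorem{Rmk}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}\def\cU{{\mathcal U}}\def\cX{{\mathcal X}}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\fR{\mathfrak{R}}\def\fg{\mathfrak{g}}\def\fb{\mathfrak{b}}
\def\sA{\mathsf{A}}\def\sP{\mathsf{P}}\def\sS{\mathsf{S}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
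\renewcommand{\d}{\mathrm{d}}

\title{Policy Realizability Suffices for Decentralized Bandit Learning\\ of Markov Perfect Equilibria in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider general-sum Markov games on arbitrary state spaces, with strongly monotone one-step games and a state that reveals information about the actions at a bounded rate. We prove that agents with private bandit feedback learn the Markov perfect equilibrium as soon as each can represent its own equilibrium policy. Value functions and best responses need not be representable, and no exploration assumption is made. For linear policy classes, the bounds are independent of the state space and of the time step. For arbitrary finite classes, they are logarithmic in the size of the class. In time-discretized monotone stochastic differential games on $\R^D$ with bounded Lipschitz coefficients, an $\varepsilon$-Nash equilibrium is learned from a number of episodes polynomial in $D$. The degree of this polynomial must grow as $\varepsilon\downarrow0$.
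\end{abstract}

\section{Introduction}

Several agents play a general-sum Markov game whose state space is too large to be tabulated. Each of them sees the state and its own rewards, and nothing else. We show that in strongly monotone games they learn the Markov perfect equilibrium (MPE), provided that each agent's policy class contains that agent's equilibrium feedback. This property is called \emph{policy realizability}.

Our starting point is the paper of H\"ofer and Soner \cite{HS}, which builds on the uniqueness and model-based convergence results of \cite{HSY,HLSY}. They prove that strong monotonicity and a small time step make a decentralized actor--critic scheme converge. Their agents keep one table entry per state, and every state must be reached with a probability bounded from below. This bound is at most the reciprocal of the number of states, which in their queueing model is exponential in the number of agents. They also require that actions move the transition law by $O(h)$ in total variation during a step of length $h$, which excludes diffusions.

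Once parameters are shared between states and times, one can no longer argue entry by entry. Even for one agent, policy gradient may stop at a spurious local optimum although the class contains the optimal policy \cite{BR}. In general, realizability does not prevent a sample complexity exponential in the number of periods \cite{KAL}. In static games, gradient play converges under variational stability \cite{MZ}, and bandit rates are known under strong monotonicity \cite{BLM,DFR}. But variational stability fails in simple zero-sum Markov games \cite{DFG}, and policy gradient can avoid the equilibria of linear-quadratic games \cite{MRJS}.

We prove that variational stability is restored by an exponential weight in time. Start from any strategy profile, and let an agent move slightly towards its equilibrium feedback, more so at later times. Summed over the agents, the resulting unilateral gains dominate the squared distance to the MPE. This inequality tests only the direction of the equilibrium, so realizability is enough. Both of its sides are expectations under the profile being played, so no exploration of the state space is needed.

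The closest idea that we know is due to Mou \cite{Mou}. For one agent with offline data, he shows that ellipticity can replace Bellman completeness when value and advantage functions are approximated. A Minty condition with different weights is used by Anagnostides \emph{et al.}~\cite{APFS} for a class of tabular games with a single controller. Decentralized methods with function approximation \cite{CZD,WLBJ} learn coarse correlated equilibria under completeness assumptions. Nash equilibria with continuous states have been learned in linear-quadratic games, under conditions on the noise, the potential structure, or the best-response map \cite{HXY,PZ,CGZ}. For nonlinear high-dimensional problems there are model-based schemes for games \cite{HHL} and simulation-based methods for one agent \cite{BJKK,MWZZ}. We know of no earlier result on decentralized learning of general-sum Nash equilibria from policy realizability alone, or in nonlinear differential games with a number of plays polynomial in the dimension.

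Several of our tools are classical. The exponential weight comes from the a priori estimates for backward stochastic differential equations \cite{EPQ}. One-point gradient estimates go back to Spall \cite{Spall}. Perturbing parameters rather than actions avoids the blow-up of the variance as $h\downarrow0$ described by Munos \cite{Mun}. Our penalty for constraints is adapted from \cite{CO}, and Hermite features are standard in learning theory \cite{KOS}.

\subsection{Markov game and the Nash system}

Agents $i\in[N]:=\{1,\ldots,N\}$ act in periods $t=0,\ldots,H-1$ of length $h\le1$, and $T:=Hh$ is the horizon. The action sets $\cU^i\subset\R^{d_i}$ are compact and convex with nonempty interior. After translating and rescaling,
$$
B(0,1)\subset\cU^i\subset B(0,\varrho),\qquad \cU:=\textstyle\prod_i\cU^i\subset\R^d .
$$
The state lives in a standard Borel space $\cX$, has initial law $\nu$, and moves according to kernels $\P_t(\cdot\mid x,a)$. The expected running and terminal rewards $hr^i_t(x,a)$ and $g^i(x)$ are measurable, with $|r^i_t|,|g^i|\le C_r$. The discount factor is $\beta$. We take $\beta=1$, except for the infinite-horizon problem of Subsection~\ref{ss:trajectory}.

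For bounded measurable $W:\cX\to\R^N$, put
$$
Q^i_t[W](x,a):=hr^i_t(x,a)+\beta\,\sP_t[W^i](x,a),\qquad
\sP_t[f](x,a):=\int f(y)\,\P_t(\d y\mid x,a).
$$
A \emph{profile} is a sequence $\alpha$ of measurable maps $\alpha_t:\cX\to\cU$. History-dependent strategies are covered by taking the history as the state. A profile has a path law $\P^\alpha$, values defined by $V^\alpha_H=g$ and $V^\alpha_t(x)=Q_t[V^\alpha_{t+1}](x,\alpha_t(x))$, and payoffs $J^i(\alpha):=\int V_0^{i,\alpha}\d\nu$. Its \emph{Nash gap} is
$$
\Gap(\alpha):=\max_i\,\sup_{\pi^i}\,\big(J^i(\pi^i,\alpha^{-i})-J^i(\alpha)\big).
$$
The \emph{Nash system} for $(\alpha^\star,V^\star)$ consists of the terminal condition $V_H^\star=g$ and
\begin{equation}
V^\star_t(x)=h\,q_t(x,\alpha^\star_t(x)),\qquad
\ip{a-\alpha^\star_t(x)}{\Phi_t(x,\alpha^\star_t(x))}\le0\quad\forall a\in\cU,
\label{eq:nash}
\end{equation}
where $q_t:=h^{-1}Q_t[V^\star_{t+1}]\in\R^N$ and $\Phi_t:=(\nabla_{a^i}q^i_t)_{i=1}^N\in\R^d$.

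\subsection{Algorithm}
\label{ss:algo}

Agent $i$ chooses measurable \emph{features} $\phi^i_t:\cX\to\R^{d_i\times m_i}$ of operator norm at most one. In episode $n\ge1$ it holds a parameter $\theta^{i,n}\in\R^{m_i}$, with $\theta^{i,1}=0$. Using the constants $\iota,\mu,L$ of Assumptions~\ref{asm:info} and~\ref{asm:game} below, define
\begin{equation}
\lambda:=\frac{4\iota L^2}{\mu^2},\qquad w_t:=(1+\lambda h)^{t-H}\in[e^{-\lambda T},1],\qquad \gamma:=\frac{16L^2}{\mu}.
\label{eq:constants}
\end{equation}
For $y\in\R^{d_i}$ and $s:=y-\Proj_{\cU^i}(y)$, set $\Psi^i(y):=\gamma s+Ls/\|s\|$, with $\Psi^i=0$ on $\cU^i$. A \emph{perturbation} is a random vector in a unit ball with density proportional to $(1-\|z\|^2)^2$. Its \emph{score} is $\zeta(z):=4z/(1-\|z\|^2)$.

\paragraph{Step 1. Play one episode.}
Agent $i$ draws a single perturbation $\xi^{i,n}\in\R^{m_i}$. With $y^{i,n}_t:=\phi^i_t\theta^{i,n}$, it plays the feedback
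\begin{equation}
\alpha^{i,n}_t(x):=(1-\delta_n)\Proj_{\cU^i}\big(y^{i,n}_t(x)\big)+\delta_nw_t\,\phi^i_t(x)\xi^{i,n}.
\label{eq:play}
\end{equation}
For $0<\delta_n\le1$, this is a convex combination of two points of $\cU^i$.

\paragraph{Step 2. Form the estimate.}
Having seen the states $X^n_t$ and its total reward $R^{i,n}$, it computes
$$
\widehat G^{i,n}:=\frac{R^{i,n}}{\delta_n}\,\zeta(\xi^{i,n})-\sum_{t<H}hw_t\,\phi^i_t(X^n_t)^\top\Psi^i\big(y^{i,n}_t(X^n_t)\big).
$$

\paragraph{Step 3. Update the parameter.}
It sets $\theta^{i,n+1}:=\theta^{i,n}+\eta_n\widehat G^{i,n}$.

\medskip
\noindent\emph{Information structure:}
An agent uses the values of its own features along the path and one number per episode. The scalar design parameters are common to all agents and require only bounds on the constants of the game. The agents do not communicate, share no randomness, and estimate no values.

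\begin{Thm*}[Main result, informal]
Suppose that the one-step games are strongly monotone and that the information rate is bounded. If each agent's equilibrium feedback lies in the span of its features, then play converges almost surely to the MPE, with mean-squared error $O(n^{-1/2})$. Otherwise, the average error exceeds a multiple of the best approximation error by $O(n^{-1/3})$. Neither the size of the state space nor the time step enters these bounds.
\end{Thm*}

The precise statement is Theorem~\ref{thm:linear}. Theorem~\ref{thm:finite} covers nonlinear classes, Theorem~\ref{thm:trajectory} a single discounted trajectory, and Theorem~\ref{thm:sdg} differential games, where realizability is not assumed. Our episodic constants are exponential in the horizon $T$, although not in the number $T/h$ of periods.

\paragraph{Organization of the remaining paper.}
The results are stated in Section~\ref{sec:results} and applied to diffusions in Section~\ref{sec:example}. After the lemmas of Section~\ref{sec:prelim}, we prove the stability inequality in Section~\ref{sec:stability} and the episodic theorems in Section~\ref{sec:convergence}. Section~\ref{sec:complexity} contains the upper and lower bounds for diffusions, and Section~\ref{sec:trajectory} treats the discounted game.

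\paragraph{Notation.}
We use Euclidean norms for vectors and operator norms for matrices. Dropping the agent index stacks the agents, so that $\phi_t$ is block diagonal. We put $m:=\max_im_i$. Inside an expectation, functions of the state indexed by $t$ are evaluated at $X_t$. The symbol $\E_n$ denotes expectation given the history before episode $n$.

\section{Assumptions and results}
\label{sec:results}

\subsection{Assumptions on the game}

\begin{Asm}[Information rate]
\label{asm:info}
For bounded measurable $f$, the maps $a\mapsto\sP_t[f](x,a)$ are continuously differentiable. The laws $\P_t(\cdot\mid x,a)$, $a\in\cU$, are equivalent, and there is $\iota>0$ such that, for all $t,x,a,a'$,
$$
\int\Big(\frac{\d\P_t(\cdot\mid x,a')}{\d\P_t(\cdot\mid x,a)}\Big)^2\d\P_t(\cdot\mid x,a)\le\exp\big(\iota h\|a-a'\|^2\big).
$$
\end{Asm}

\begin{Asm}[One-step games]
\label{asm:game}
The maps $a\mapsto r^i_t(x,a)$ are continuously differentiable. The Nash system has a bounded measurable solution, and there are $\mu,L>0$ such that, for all $t,x,a,a'$,
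\begin{gather*}
\ip{\Phi_t(x,a)-\Phi_t(x,a')}{a-a'}\le-\mu\|a-a'\|^2,\\
\|\Phi_t(x,a)-\Phi_t(x,a')\|\le L\|a-a'\|,\qquad\|q_t(x,a)-q_t(x,a')\|\le L\|a-a'\|.
\end{gather*}
\end{Asm}

Consequently $\mu\le L$ and $\|\Phi_t^i\|\le L$. Also, $q^i_t$ is concave in $a^i$, so $\alpha^\star$ is an MPE by dynamic programming. Assumption~\ref{asm:game} concerns only the equilibrium continuation values. For small $h$ it is inherited from the running rewards, in the next example and in Section~\ref{sec:example}.

\begin{Ex}[Finite state spaces]
Consider the episodic model of \cite[Section~8]{HS}, without its condition on the visits to the states. Backward induction with the estimates of \cite[Lemma~4.1]{HS} gives Assumption~\ref{asm:game}. In that model, $\|\P_t(\cdot\mid x,a)-\P_t(\cdot\mid x,a')\|_1\le hc_1\sqrt N\|a-a'\|$. Suppose that every transition probability which depends on the action is at least $\underline q\,h$. Then the integral in Assumption~\ref{asm:info} is at most $1+hNc_1^2\|a-a'\|^2/\underline q$, so we may take $\iota=Nc_1^2/\underline q$. The chain may be sparse or reducible, and $|\cX|$ plays no role.
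\end{Ex}

\subsection{Assumptions on the algorithm}

Within an episode, let $\cG_t$ be the entire history up to and including the choice of the joint action $A_t$. Let $\cG_H$ be the history just before the terminal reward is paid.

\begin{Asm}[Observations]
\label{asm:obs}
Initial states and perturbations are drawn independently of each other and of everything that precedes them. Given $\cG_t$, the law of $X_{t+1}$ is $\P_t(\cdot\mid X_t,A_t)$. The total reward is $R^i=\sum_{t<H}\fR^i_{t+1}+\fg^i$, where
$$
\E[\fR^i_{t+1}\mid\cG_t]=hr^i_t(X_t,A_t),\qquad\E[\fg^i\mid\cG_H]=g^i(X_H),\qquad|\fR^i_{t+1}|\le hC_r,\qquad|\fg^i|\le C_r.
$$
\end{Asm}

\subsection{Main results}

Assumptions~\ref{asm:info}, \ref{asm:game} and~\ref{asm:obs} are in force in this subsection. The positive constants $K$ and $\eta_\circ$ depend only on $(\iota,\mu,L,T,C_r,\varrho)$.

\begin{Thm}[Variational stability]
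\label{thm:stability}
For every profile $\alpha$,
$$
\sum_{i=1}^N\frac{\d}{\d s}\Big|_{s=0+}J^i\big(\alpha^i+s\,w\,(\alpha^{i,\star}-\alpha^i),\alpha^{-i}\big)
\ \ge\ \frac\mu2\,\E^\alpha\sum_{t<H}hw_t\|\alpha_t-\alpha^\star_t\|^2 .
$$
In particular, every profile with zero Nash gap agrees with $\alpha^\star$ almost surely along the path.
\end{Thm}

\begin{Rmk}
The weight cannot be dropped. Take $N=h=1$, $H=2$, $\cX=\{0,1\}$, $\cU=[-1,1]$, $\P_t(1\mid x,a)=\frac12-\frac25a$, $r_0=-a^2$, $r_1=-(1+30x)a^2$ and $g=0$. The assumptions hold, and $\alpha^\star=0$ is a constant policy. Yet the payoff $12\theta^3-17\theta^2$ of the constant policy $\theta\in[-1,1]$ has a second strict local maximum at $\theta=1$.
\end{Rmk}

Define the error in episode $n$, and the approximation error of bounded measurable maps $y_t:\cX\to\R^d$, by
$$
\sA^n:=\E\sum_{t<H}h\|\alpha^n_t(X^n_t)-\alpha^\star_t(X^n_t)\|^2,\qquad
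\app(y):=\sup_\alpha\E^\alpha\sum_{t,i}h\big(\|y^i_t-\alpha^{i,\star}_t\|+\|y^i_t-\alpha^{i,\star}_t\|^2\big).
$$
Lemma~\ref{lem:gap} below shows that $\E[\Gap(\alpha^n)]\le K\sqrt{\sA^n}$. Here the deviations are not restricted to the policy class.

\begin{Thm}[Linear classes]
\label{thm:linear}
Consider the algorithm of Subsection~\ref{ss:algo}.
\begin{enumerate}[(i)]
\item If it runs for $n\ge m^2$ episodes with the constant values $\delta=(m^2/n)^{1/6}$ and $\eta=\eta_\circ(mn)^{-2/3}$, then
$$
\frac1n\sum_{j=1}^n\sA^j\le K\inf_\theta\Big\{\app(\phi\theta)+(N+\|\theta\|^2)\Big(\frac{m^2}n\Big)^{1/3}\Big\}.
$$
\item Suppose that $\Theta^\star:=\{\theta:\app(\phi\theta)=0\}$ is nonempty. Let $\delta_n=n^{-1/4}$ and $\eta_n=\min\{\eta_\circ,\omega/n\}$. There is $\omega_\star$ such that, for $\omega>\omega_\star$,
$$
\dist(\theta^n,\Theta^\star)+\Gap(\alpha^n)\longrightarrow0\quad\text{a.s.},\qquad\sA^n\le K'/\sqrt n.
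$$
Beyond the constants in $K$, the numbers $\omega_\star$ and $K'$ depend only on $N$ and the least positive eigenvalue of $\Sigma:=\E^{\alpha^\star}\sum_th\phi_t^\top\phi_t$, and $K'$ also on $m$, $\omega$ and $\dist(0,\Theta^\star)$.
\end{enumerate}
\end{Thm}

The order $n^{-1/2}$ is that of the lower bound for one agent and one period \cite{Sha}.

Next, let agent $i$ have an arbitrary finite set $\Pi^i$ of $\cU^i$-valued feedback policies, for instance a net of a family of neural networks. It keeps a probability vector $p^{i,n}$ on $\Pi^i$, initially uniform. In every period it draws a new perturbation $\xi^{i,n}_t\in\R^{d_i}$. It plays and updates by
\begin{equation}
\begin{gathered}
y^{i,n}_t:=\sum_\pi p^{i,n}(\pi)\pi_t,\qquad\alpha^{i,n}_t:=(1-\delta)y^{i,n}_t+\delta\xi^{i,n}_t,\\
\widehat G^{i,n}(\pi):=\frac{R^{i,n}}\delta\sum_{t<H}w_t\ip{\zeta(\xi^{i,n}_t)}{\pi_t(X^n_t)},\qquad
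p^{i,n+1}(\pi)\propto p^{i,n}(\pi)\,e^{\eta\widehat G^{i,n}(\pi)}.
\end{gathered}
\label{eq:hedge}
\end{equation}

\begin{Thm}[Arbitrary classes]
\label{thm:finite}
Let $\ell:=\max_i\log(2|\Pi^i|)$ and $c_n:=(\ell H^2\max_id_i^2/n)^{1/3}$, and suppose that $c_n\le1$. If \eqref{eq:hedge} runs for $n$ episodes with $\delta^2=c_n$ and $\eta=\ell/(nc_n)$, then
$$
\frac1n\sum_{j=1}^n\sA^j\le K\Big(\min_{\pi\in\prod_i\Pi^i}\app(\pi)+Nc_n\Big).
$$
\end{Thm}

The number of episodes is thus logarithmic in $|\Pi^i|$. In exchange it is quadratic in $H$, and the update has to enumerate the class.

\subsection{Learning along one trajectory}
\label{ss:trajectory}

Now let the data and the features be time-homogeneous, the horizon infinite, and $\beta=e^{-\rho h}$ with $\rho>0$. The game is never reset, and agent $i$ observes its running rewards. We require Assumption~\ref{asm:game} for a bounded stationary solution of \eqref{eq:nash}.

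A \emph{window} consists of $\tau:=\lceil1/h\rceil$ periods, and the $n$-th \emph{block} consists of $\ell_n$ windows. Count the periods $t=0,\ldots,\ell_n\tau-1$ from the start of the block, and let $\delta_n:=\ell_n^{-1/2}$. In window $j=0,\ldots,\ell_n-1$, agent $i$ plays \eqref{eq:play} with a new perturbation $\xi^i_j$ and with $\beta^{(j+1)\tau-t}$ in place of $w_t$. At the end of the block it performs Step~3 with
$$
\widehat G^{i,n}:=\frac1{\ell_n}\Big(\sum_{j<\ell_n}\frac{R^i_j\,\zeta(\xi^i_j)}{\delta_n\beta^\tau}-\sum_{t<\ell_n\tau}h\,\phi^i(X_t)^\top\Psi^i\big(y^{i,n}(X_t)\big)\Big),\qquad
R^i_j:=\sum_{t=j\tau}^{\ell_n\tau-1}\beta^{t-j\tau}\fR^i_{t+1}.
$$

\begin{Thm}[One trajectory]
\label{thm:trajectory}
Let Assumptions~\ref{asm:info}, \ref{asm:game} and~\ref{asm:obs} hold in this form. Suppose that $\rho\ge2\iota L^2/\mu^2$ and $\alpha^\star=\phi\theta^\star$. There are $K,\eta_\circ>0$, depending only on $(\iota,\mu,L,\rho,C_r,\varrho)$, with the following properties.
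\begin{enumerate}[(i)]
\item Run $\ell^2$ blocks with $\ell_n=\ell$ and $\eta_n=\eta_\circ/\ell$. Over their total duration $S=\ell^3\tau h$,
$$
\frac1S\,\E\sum_{t<S/h}h\|A_t-\alpha^\star(X_t)\|^2\le K\,(Nm^2+\|\theta^\star\|^2)\,S^{-1/3}.
$$
\item Suppose also that there is $\sigma>0$ with $\E^\alpha_x\sum_{t<2\tau}h\|\phi(X_t)\vartheta\|^2\ge\sigma\|\vartheta\|^2$ for all $x,\alpha,\vartheta$. Take $\ell_n=2n$ and $\eta_n=\min\{\eta_\circ,\omega/n\}$ with $\omega>48/(\mu\sigma)$. Then $\theta^n\to\theta^\star$ almost surely, and $\E\|\theta^n-\theta^\star\|^2=O(S_n^{-1/2})$, where $S_n$ is the duration of the first $n$ blocks.
\end{enumerate}
\end{Thm}

Part (i) needs no recurrence or mixing. Like the contraction condition of \cite{HS}, the lower bound on $\rho$ limits the patience of the agents.

\section{Illustrative example}
\label{sec:example}

We apply Theorem~\ref{thm:linear} to stochastic differential games with an arbitrarily fine time step.

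\paragraph{State and transitions.}
Let $\cX=\R^D$, $X_0=0$, and
$$
X_{t+1}=X_t+h\,b(X_t,A_t)+\sqrt h\,\cN_{t+1},\qquad b(x,a)=b^0(x)+B(x)a,
$$
with independent standard Gaussian vectors $\cN_t$. Write $B^i$ for the columns of $B$ that multiply $a^i$.

\paragraph{Coefficients and rewards.}
The functions $b^0,B,r^i,\nabla_ar^i,g^i,\nabla g^i$ do not depend on time. They are bounded by $C$ and $C$-Lipschitz in all their variables. For some $\mu_0\ge0$, the map $F:=(\nabla_{a^i}r^i)_{i=1}^N$ satisfies
$$
\ip{F(x,a)-F(x,a')}{a-a'}\le-\mu_0\|a-a'\|^2.
$$
We fix $(N,\cU,T,C,C_r,\mu_0)$ and let $D$, $h$ and the coefficients vary. Observations obey Assumption~\ref{asm:obs}.

\begin{Thm}[Complexity in high dimensions]
\label{thm:sdg}
\leavevmode
\begin{enumerate}[(i)]
\item For every $\varepsilon\in(0,1)$ there are an integer $k$ and $h_0>0$ such that the following holds for all $D$ and all $h\le h_0$. With $m\le(D+1)^k$ explicit features that do not depend on the coefficients, $n=(D+1)^k$ episodes of the algorithm give
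$$
\frac1n\sum_{j=1}^n\E[\Gap(\alpha^j)]\le\varepsilon.
$$
If $\mu_0=0$, each agent first subtracts a small quadratic cost of its own action from its reward. If $\mu_0>0$, then $k=O(\varepsilon^{-24})$, $h_0$ does not depend on $\varepsilon$, and also $\frac1n\sum_j\sA^j\le\varepsilon$.
\item Let $N=1$, $\cU=[-1,1]$, $T=2$, $C=C_r=4$, $\mu_0=1$ and $1/h\in\mathbb N$. Fix an integer $k\ge1$ and let $D$ be sufficiently large. Consider any learner that observes the states and total rewards of $n\le\binom Dk/(200k)$ episodes and then outputs a policy. There is a game in the class on which the expected gap of this policy is at least $1/(50k)$.
\end{enumerate}
\end{Thm}

For strongly monotone rewards, the optimal degree in $D$ therefore lies between two powers of $1/\varepsilon$. We have not optimized the exponent $24$. The computation per period in (i) is also polynomial in $D$.

\section{Preliminaries}
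\label{sec:prelim}

In this section and the next, $\beta\in(0,1]$ is arbitrary. Except in Lemma~\ref{lem:gap} and Theorem~\ref{thm:stability}, we use \eqref{eq:nash} but not the terminal condition $V^\star_H=g$. This lets us treat a block of the discounted game as an episode.

\begin{Lem}[Information bounds]
\label{lem:info}
For bounded measurable $f$ and profiles $\alpha,\alpha'$,
\begin{gather}
\|\nabla_a\sP_t[f]\|^2\le\iota h\,\big(\sP_t[f^2]-\sP_t[f]^2\big),\label{eq:variance}\\
\E^\alpha\big[(\d\P^{\alpha'}/\d\P^\alpha)^2\big]\le\exp\big(\iota T\sup\nolimits_{t,x}\|\alpha_t(x)-\alpha'_t(x)\|^2\big).\label{eq:likelihood}
\end{gather}
In particular, all path laws are equivalent.
\end{Lem}

\begin{proof}
The difference $\sP_t[f](x,a')-\sP_t[f](x,a)$ is the covariance of $f$ and the likelihood ratio under $\P_t(\cdot\mid x,a)$. Its square is therefore at most $e^{\iota h\|a-a'\|^2}-1$ times the variance of $f$. Letting $a'\to a$ proves \eqref{eq:variance} in the interior of $\cU$, and continuity extends it to the boundary. The path density is the product of the one-step densities, so \eqref{eq:likelihood} follows by successive conditioning.
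\end{proof}

A telescoping sum gives the performance difference identity \cite{KL},
\begin{equation}
V_0^{\alpha'}(x)-V_0^\alpha(x)=\E_x^{\alpha'}\sum_{t<H}\beta^t\big(Q_t[V^\alpha_{t+1}](X_t,\alpha'_t)-Q_t[V^\alpha_{t+1}](X_t,\alpha_t)\big).
\label{eq:pdl}
\end{equation}
Define the \emph{gradient field} of a profile by
$$
G^{i,\alpha}_t(x):=h^{-1}\nabla_{a^i}Q^i_t[V^\alpha_{t+1}](x,\alpha_t(x)).
$$

\begin{Lem}[Policy gradient]
\label{lem:pg}
The value $V_0^{i,\alpha}(x)$ is Lipschitz in $\alpha$ for the supremum norm. If $v$ is bounded and $\alpha^s:=(\alpha^i+sv,\alpha^{-i})$ is a profile for small $s\ge0$, then
$$
\frac{\d}{\d s}\Big|_{s=0+}V_0^{i,\alpha^s}(x)=\E^\alpha_x\sum_{t<H}\beta^th\ip{G^{i,\alpha}_t}{v_t}.
$$
\end{Lem}

\begin{proof}
We have $Q_t[V^\alpha_{t+1}]=hq_t+\beta\sP_t[V^\alpha_{t+1}-V^\star_{t+1}]$. By \eqref{eq:variance}, this is Lipschitz in the action, uniformly in $t,x,\alpha$. The first claim now follows from \eqref{eq:pdl}. For the second, take $\alpha'=\alpha^s$ in \eqref{eq:pdl} and divide by $s$. The integrands are uniformly bounded and converge pointwise, while $\P_x^{\alpha^s}\to\P_x^\alpha$ in total variation by \eqref{eq:likelihood}.
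\end{proof}

\begin{Lem}[Nash gap]
\label{lem:gap}
In the episodic game,
$$
\Gap(\alpha)\le L\sqrt T\,(1+e^{2\iota T\varrho^2})\Big(\E^\alpha\sum_{t<H}h\|\alpha_t-\alpha_t^\star\|^2\Big)^{1/2}.
$$
\end{Lem}

\begin{proof}
Let $\alpha'=(\pi^i,\alpha^{-i})$ and $Y:=\sum_th\|\alpha_t(X_t)-\alpha^\star_t(X_t)\|$. Since $\alpha^{i,\star}_t$ maximizes $q^i_t$ against $\alpha_t^{-i,\star}$, we have $q^i_t(x,\alpha'_t)\le q^i_t(x,\alpha^\star_t)+L\|\alpha_t-\alpha^\star_t\|$. Comparing both $\alpha'$ and $\alpha$ with $\alpha^\star$ through \eqref{eq:pdl} gives $J^i(\alpha')-J^i(\alpha)\le L(\E^{\alpha'}Y+\E^\alpha Y)$. Now use Cauchy--Schwarz and \eqref{eq:likelihood} with $\|\alpha'-\alpha\|\le2\varrho$.
\end{proof}

\begin{Lem}[Gradient estimate]
\label{lem:estimate}
A perturbation $\xi\in\R^k$ satisfies $\E\zeta(\xi)=0$ and $\E\|\zeta(\xi)\|^2\le10k^2$. Let $\alpha$ be the random profile determined by all the perturbations of an episode. Suppose that agent $i$ draws $\xi$ in period $t_0$. Suppose also that $\xi$ enters $\alpha$ only through additive terms $\delta\psi_t(x)\xi$ in $\alpha^i_t$, for $t_0\le t<t_1$, with bounded $\psi_t$. Let $\cF$ be the history before the draw, including $X_{t_0}$. Let $R$ be the agent's reward from $t_0$ on, discounted to $t_0$. Then
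$$
\E[R\,\zeta(\xi)\mid\cF]=\delta\,\E\Big[\sum_{t_0\le t<t_1}\beta^{t-t_0}h\,\psi_t^\top G^{i,\alpha}_t\,\Big|\,\cF\Big].
$$
\end{Lem}

\begin{proof}
The variable $\|\xi\|^2$ has the Beta$(k/2,3)$ law, which gives $\E\|\zeta(\xi)\|^2=2k(k+4)$. The density of $\xi$ vanishes on the unit sphere and has logarithmic gradient $-\zeta$. Integration by parts yields $\E[f(\xi)\zeta(\xi)]=\E\nabla f(\xi)$ for Lipschitz $f$. In particular, $\zeta(\xi)$ is centered.

Perturbations are independent of what precedes them, so conditioning on future perturbations does not alter the identities in Assumption~\ref{asm:obs}. Given $\cF$ and all the perturbations, the mean of $R$ is therefore $V^{i,\alpha}_{t_0}(X_{t_0})$. By Lemma~\ref{lem:pg}, this is a Lipschitz function of $\xi$ with gradient $\delta\,\E^\alpha_{t_0,X_{t_0}}\sum_{t_0\le t<t_1}\beta^{t-t_0}h\psi_t^\top G_t^{i,\alpha}$. Integrate by parts in $\xi$ and average over the other perturbations.
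\end{proof}

We also recall a standard fact from stochastic approximation.

\begin{Lem}
\label{lem:sa}
Let $Z_n\ge0$ be integrable and adapted, and let $c>\kappa>0$. If $\E_nZ_{n+1}\le(1-c/n)Z_n+Kn^{-1-\kappa}$ for all large $n$, then $\E Z_n=O(n^{-\kappa})$ and $Z_n\to0$ almost surely.
\end{Lem}

\begin{proof}
The bound on the mean is \cite[Lemma~7.1]{HS}. The process $Z_n+K\sum_{j\ge n}j^{-1-\kappa}$ is eventually a nonnegative supermartingale, so it converges. Its limit is zero by Fatou's lemma.
\end{proof}

\section{Stability of the MPE}
\label{sec:stability}

Throughout this section, $w_t\in(0,1]$ are any weights with
\begin{equation}
\beta^2(1+\lambda h)\,w_{t-1}\le w_t,\qquad1\le t<H.
\label{eq:weights}
\end{equation}
For a profile $\alpha$, write $\ip uv_\alpha:=\E^\alpha\sum_{t<H}hw_t\ip{u_t}{v_t}$, with norm $\|\cdot\|_\alpha$. Set
$$
\Phi^\star_t(x):=\Phi_t(x,\alpha^\star_t(x)),\qquad\fb:=\sqrt\iota\,\sup_x\|g(x)-V_H^\star(x)\|.
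$$
In the episodic game, $\fb=0$ and the weights \eqref{eq:constants} satisfy \eqref{eq:weights}.

\begin{Prop}[Energy estimate]
\label{prop:energy}
For every profile $\alpha$, with $e:=\alpha-\alpha^\star$,
$$
\ip{G^\alpha-\Phi^\star}{-e}_\alpha\ge\frac\mu2\|e\|_\alpha^2-\fb\|e\|_\alpha,\qquad
\|G^\alpha-\Phi^\star\|_\alpha\le2L\|e\|_\alpha+\fb.
$$
\end{Prop}

\begin{proof}
Put $W_t:=V^\alpha_t-V^\star_t$. Then
$$
G^\alpha_t(x)=\Phi_t(x,\alpha_t(x))+Z_t(x),\qquad Z^i_t(x):=\beta h^{-1}\nabla_{a^i}\sP_t[W^i_{t+1}](x,\alpha_t(x)).
$$
By Assumption~\ref{asm:game} and $\mu\le L$, both claims follow from
\begin{equation}
\|Z\|_\alpha\le\frac\mu2\|e\|_\alpha+\fb.
\label{eq:Z}
\end{equation}
Let $\overline W_t(x):=\beta\,\sP_t[W_{t+1}](x,\alpha_t(x))$. Applying \eqref{eq:variance} to each $W^i_{t+1}$ and summing over $i$ gives
$$
h\,\E^\alpha\|Z_t\|^2\le\iota\big(\beta^2\E^\alpha\|W_{t+1}\|^2-\E^\alpha\|\overline W_t\|^2\big).
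$$
By \eqref{eq:nash}, $W_t-\overline W_t=h\big(q_t(\cdot,\alpha_t)-q_t(\cdot,\alpha^\star_t)\big)$, whose norm is at most $hL\|e_t\|$. Young's inequality gives
$$
\|W_t\|^2\le(1+\lambda h)\|\overline W_t\|^2+\Big(1+\frac1{\lambda h}\Big)h^2L^2\|e_t\|^2 .
$$
We divide by $1+\lambda h$ and use $\iota L^2/\lambda=\mu^2/4$ to obtain
$$
h\,\E^\alpha\|Z_t\|^2\le\iota\Big(\beta^2\E^\alpha\|W_{t+1}\|^2-\frac{\E^\alpha\|W_t\|^2}{1+\lambda h}\Big)+\frac{\mu^2}4\,h\,\E^\alpha\|e_t\|^2.
$$
Multiply by $w_t$ and sum over $t<H$. By \eqref{eq:weights}, the total coefficient of $\E^\alpha\|W_t\|^2$ is nonpositive for every $t<H$. The term containing $W_H=g-V_H^\star$ is at most $\fb^2$. Hence $\|Z\|_\alpha^2\le\frac{\mu^2}4\|e\|_\alpha^2+\fb^2$, which implies \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
By Lemma~\ref{lem:pg}, the left-hand side equals $\ip{G^\alpha}{-e}_\alpha$. By \eqref{eq:nash}, $\ip{\Phi^\star}{-e}_\alpha\ge0$. The inequality now follows from Proposition~\ref{prop:energy} with $\fb=0$. If $\Gap(\alpha)=0$, then each of the derivatives is nonpositive, so $\|e\|_\alpha=0$.
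\end{proof}

The algorithms require a version that allows for projection, perturbation and approximation.

\begin{Prop}[Drift]
\label{prop:drift}
Let $y_t,y^\circ_t,v_t:\cX\to\R^d$ be bounded and measurable, with $\|v^i_t\|\le1$. Let $\delta\in[0,1]$ and $\alpha:=(1-\delta)\Proj_\cU(y)+\delta v$. There is $K_0$, depending only on $(\mu,L,\varrho)$, such that
$$
\ip{G^\alpha-\Psi(y)}{y^\circ-y}_\alpha\ge\frac\mu{24}\|y-\alpha^\star\|_\alpha^2-K_0\big(\fb^2+NT\delta^2+\app(y^\circ)\big).
$$
\end{Prop}

\begin{proof}
Write $a:=\Proj_\cU(y)$, $s:=y-a$, $p:=\alpha-a$, $e:=\alpha-\alpha^\star$ and $u:=y^\circ-\alpha^\star$. Then $\|p\|_\alpha^2\le NT\delta^2(1+\varrho)^2$, and
$$
y^\circ-y=u+(\alpha^\star-a)-s=u-e+p-s .
$$
We use the first decomposition pointwise, for each agent. The variational inequality in \eqref{eq:nash} gives $\ip{\Phi^{i,\star}}{\alpha^{i,\star}-a^i}\ge0$. The vector $\Psi^i(y^i)$ is a nonnegative multiple of $s^i$, so the characterization of projections gives $\ip{\Psi^i(y^i)}{\alpha^{i,\star}-a^i}\le0$. Since $\|\Phi^{i,\star}\|\le L$, we also have $\ip{\Psi^i(y^i)-\Phi^{i,\star}}{s^i}\ge\gamma\|s^i\|^2$. Therefore
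\begin{align*}
\ip{\Phi^{i,\star}-\Psi^i(y^i)}{y^{i,\circ}-y^i}&\ge\gamma\|s^i\|^2-(2L+\gamma\|s^i\|)\|u^i\|\\
&\ge\frac\gamma2\|s^i\|^2-\frac\gamma2\|u^i\|^2-2L\|u^i\|.
\end{align*}
The second decomposition and Proposition~\ref{prop:energy} give
$$
\ip{G^\alpha-\Phi^\star}{y^\circ-y}_\alpha\ge\frac\mu2\|e\|_\alpha^2-\fb\|e\|_\alpha-(2L\|e\|_\alpha+\fb)\big(\|u\|_\alpha+\|p\|_\alpha+\|s\|_\alpha\big).
$$
By the choice of $\gamma$, $2L\|e\|_\alpha\|s\|_\alpha\le\frac\mu4\|e\|_\alpha^2+\frac\gamma4\|s\|_\alpha^2$. When we integrate the pointwise bound and add, the amount $\frac\mu4\|e\|^2_\alpha+\frac\gamma4\|s\|^2_\alpha$ is left over. Every remaining product contains $\fb$, $u$ or $p$. Since $\gamma\ge16\mu$, Young's inequality yields
$$
\ip{G^\alpha-\Psi(y)}{y^\circ-y}_\alpha\ge\frac\mu8\big(\|e\|_\alpha^2+\|s\|_\alpha^2+\|p\|_\alpha^2\big)-K_0\big(\fb^2+NT\delta^2+\app(y^\circ)\big).
$$
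The claim follows because $y-\alpha^\star=e+s-p$.
\end{proof}

\section{Convergence proof}
\label{sec:convergence}

In the remaining proofs, $K$ may increase from line to line. For both episodic algorithms, set
$$
\cE_n:=\E_n\sum_{t<H}hw_t\|y^n_t(X^n_t)-\alpha^\star_t(X^n_t)\|^2.
$$
Since projections are non-expansive and $w_t\ge e^{-\lambda T}$,
\begin{equation}
\sA^n\le K\big(\E[\cE_n]+N\delta_n^2\big).
\label{eq:AE}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We derive a one-step inequality and then use it in two ways.

\paragraph{Step 1: Conditional estimates.}
Fix $\theta$. Lemma~\ref{lem:estimate} with $t_0=0$, $t_1=H$ and $\psi_t=w_t\phi^i_t$ gives the equality below. The inequality is Proposition~\ref{prop:drift}, applied for each value of $\xi^n$:
$$
\E_n\ip{\widehat G^n}{\theta-\theta^n}=\E_n\ip{G^{\alpha^n}-\Psi(y^n)}{\phi\theta-y^n}_{\alpha^n}\ge\frac\mu{24}\cE_n-K\big(N\delta_n^2+\app(\phi\theta)\big).
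$$
Moreover, $|R^{i,n}|\le(1+T)C_r$ and $\|\Psi^i(y^i)\|\le L+\gamma\|y^i-\alpha^{i,\star}\|$. With the moment bound of Lemma~\ref{lem:estimate} and Cauchy--Schwarz in $t$, this gives
$$
\E_n\|\widehat G^n\|^2\le K_1\big(Nm^2\delta_n^{-2}+\cE_n\big),
$$
where $K_1$ has the same dependence as $K$. Set $\eta_\circ:=\min\{1,\mu/(24K_1)\}$. For $\eta_n\le\eta_\circ$, expanding the square yields
\begin{equation}
\E_n\|\theta^{n+1}-\theta\|^2\le\|\theta^n-\theta\|^2-\frac\mu{24}\eta_n\cE_n+K\eta_n\big(N\delta_n^2+\app(\phi\theta)\big)+KNm^2\frac{\eta_n^2}{\delta_n^2}.
\label{eq:onestep}
\end{equation}
By induction, all the iterates are square integrable.

\paragraph{Step 2: Average error.}
Sum the expectations of \eqref{eq:onestep} and use \eqref{eq:AE}. The result is
$$
\frac1n\sum_{j\le n}\sA^j\le K\Big(\app(\phi\theta)+\frac{\|\theta\|^2}{\eta n}+N\delta^2+\frac{Nm^2\eta}{\delta^2}\Big).
$$
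The stated values of $\delta$ and $\eta$ give (i).

\paragraph{Step 3: Last iterate.}
All path laws are equivalent, so $\Theta^\star$ is a translate of $\ker\Sigma$. Let $\theta$ be the projection of $\theta^n$ onto $\Theta^\star$, which is known before episode $n$. Then $\theta^n-\theta$ is orthogonal to $\ker\Sigma$.

Let $\sigma_0$ be the least positive eigenvalue of $\Sigma$, with $\sigma_0:=1$ if $\Sigma=0$. For a unit vector $\vartheta\perp\ker\Sigma$, put $Y:=\sum_th\|\phi_t(X_t)\vartheta\|^2\le T$. By \eqref{eq:likelihood}, for every profile $\alpha$,
$$
\sigma_0^2\le(\E^{\alpha^\star}Y)^2\le e^{4\iota TN\varrho^2}\E^\alpha Y^2\le Te^{4\iota TN\varrho^2}\E^\alpha Y .
$$
Hence $\cE_n\ge\sigma Z_n$, where $Z_n:=\dist(\theta^n,\Theta^\star)^2$ and $\sigma:=\sigma_0^2T^{-1}e^{-\lambda T-4\iota TN\varrho^2}$. For large $n$, \eqref{eq:onestep} becomes
$$
\E_nZ_{n+1}\le\Big(1-\frac{\mu\sigma\omega}{24n}\Big)Z_n+K'n^{-3/2}.
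$$
For $\omega>\omega_\star:=12/(\mu\sigma)$, Lemma~\ref{lem:sa} gives $\E Z_n\le K'n^{-1/2}$ and $Z_n\to0$ almost surely. Finally, for every value of $\xi^n$,
$$
\E^{\alpha^n}\sum_{t<H}h\|\alpha^n_t-\alpha^\star_t\|^2\le2TZ_n+KN\delta_n^2.
$$
Together with Lemma~\ref{lem:gap}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Apply Lemma~\ref{lem:estimate} to each single period $t$, with $\psi_t$ the identity. The vector $\pi_t(X^j_t)$ and the earlier rewards are known before the draw, and the score is centered. Hence
$$
\E_j\widehat G^{i,j}(\pi^i)=\E_j\sum_{t<H}hw_t\ip{G_t^{i,\alpha^j}}{\pi^i_t},\qquad
\E_j\max_{\Pi^i}|\widehat G^{i,j}|^2\le\frac{KH^2d_i^2}{\delta^2}.
$$
The regret bound for exponential weights, a consequence of Hoeffding's lemma \cite[Chapter~2]{CBL}, holds for arbitrary real gains. For every $\pi^i\in\Pi^i$, it reads
$$
\sum_{j\le n}\Big(\widehat G^{i,j}(\pi^i)-\sum_{\pi'}p^{i,j}(\pi')\widehat G^{i,j}(\pi')\Big)\le\frac{\log|\Pi^i|}\eta+\frac\eta2\sum_{j\le n}\max_{\Pi^i}|\widehat G^{i,j}|^2.
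$$
After summing over $i$, the left-hand side has expectation $\sum_j\E\ip{G^{\alpha^j}}{\pi-y^j}_{\alpha^j}$. Here $y^j$ takes values in $\cU$, so $\Psi(y^j)=0$. Proposition~\ref{prop:drift} and \eqref{eq:AE} now give
$$
\frac1n\sum_{j\le n}\sA^j\le K\app(\pi)+KN\Big(\delta^2+\frac\ell{\eta n}+\frac{\eta H^2\max_id_i^2}{\delta^2}\Big).
$$
Each of the three terms in parentheses equals $c_n$.
\end{proof}

\section{Proof of complexity}
\label{sec:complexity}

We work in the setting of Section~\ref{sec:example}, and $K$ depends only on $(N,\cU,T,C,C_r,\mu_0)$. The following estimates are proved in Appendix~\ref{app:estimates}.

\begin{Lem}[Dimension-free regularity]
\label{lem:regularity}
Let $\mu_0>0$. There is $h_0>0$, independent of $D$, such that for $h\le h_0$ Assumptions~\ref{asm:info} and~\ref{asm:game} hold with $\iota=C^2$, $\mu=\mu_0/2$ and $L=K$. Moreover,
$$
\|\alpha^\star_t(x)-\alpha^\star_s(x')\|\le K\big(\|x-x'\|^{1/2}+(Dh|t-s|)^{1/4}\big).
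$$
\end{Lem}

We use two facts about the standard Gaussian measure on $\R^D$. Let $f=\sum_jf_j$ be the decomposition of $f\in L^2$ into Hermite polynomials of degree $j$. First, $\sum_jj\|f_j\|_2^2=\|\nabla f\|_2^2$ for Lipschitz $f$. Second, the Ornstein--Uhlenbeck operators $O_uf:=\sum_je^{-uj}f_j$ do not increase the supremum norm, and they satisfy Nelson's inequality \cite{Nel}: $\|O_uf\|_p\le\|f\|_2$ for $2\le p\le1+e^{2u}$.

\begin{proof}[Proof of Theorem~\ref{thm:sdg}(i)]
Suppose first that $\mu_0>0$, and fix an auxiliary accuracy $\kappa\in(0,1)$.

\paragraph{Step 1: Change of measure.}
Let $\P^0$ be the law of the walk without drift, and let $\|\cdot\|_p$ refer to $\P^0$. Under this law, $Y_t:=X_t/\sqrt{th}$ is standard Gaussian for $t\ge1$. The $p$-th conditional moment of a one-step density of $\P^\alpha$ with respect to $\P^0$ is $\exp(p(p-1)h\|b\|^2/2)$. Thus $\|\d\P^\alpha/\d\P^0\|_p\le e^{Kp}$. By H\"older's inequality,
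\begin{equation}
\E^\alpha[v^2]\le e^{K/u}\|v\|_{2+u}^2,\qquad0<u\le2,
\label{eq:holder}
\end{equation}
for every profile $\alpha$ and every function $v$ of the path.

\paragraph{Step 2: Polynomial approximation.}
Let $n_0:=\lceil D\kappa^{-4}\rceil$, and group the periods $1\le t<H$ by the value of $\lfloor n_0t/H\rfloor$. Fix a group, a period $s$ in it, and one scalar coordinate of $\alpha^\star$, which we still denote by $\alpha^\star$. Put $f(z):=\alpha^\star_s(\sqrt{sh}\,z)$. For $t$ in the group, $|\sqrt{th}-\sqrt{sh}|\le\sqrt{T/n_0}$. Lemma~\ref{lem:regularity} and $\E^0\|Y_t\|^2=D$ give
$$
\|\alpha^\star_t(X_t)-f(Y_t)\|_4\le K(D/n_0)^{1/4}\le K\kappa.
$$
The function $f$ is bounded by $\varrho$ and has $\frac12$-H\"older constant $K$. Hence $\tilde f(z):=\inf_{z'}\{f(z')+\|z-z'\|/\kappa\}$ is $\kappa^{-1}$-Lipschitz, and $|f-\tilde f|\le K\kappa$. With $u:=\kappa^6$,
$$
\|\tilde f-O_u\tilde f\|_2^2\le\sum_juj\|\tilde f_j\|_2^2\le\kappa^4 .
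$$
Both functions are bounded by $K$, so $\|\tilde f-O_u\tilde f\|_4\le K\kappa$.

Let $P:=\sum_{j\le k_0}e^{-uj}\tilde f_j$. Nelson's inequality for $O_{u/2}$ gives
$$
\|O_u\tilde f-P\|_{2+u}\le\Big\|\sum_{j>k_0}e^{-uj/2}\tilde f_j\Big\|_2\le Ke^{-uk_0/2}.
$$
Apply \eqref{eq:holder} with exponent $4$ to the first three errors and with exponent $2+u$ to the last one. If $k_0$ is a sufficiently large multiple of $\lceil u^{-2}\rceil=\lceil\kappa^{-12}\rceil$, we obtain
$$
\E^\alpha|\alpha^\star_t(X_t)-P(Y_t)|^2\le K\kappa^2+Ke^{K/u-uk_0}\le K\kappa^2 .
$$

\paragraph{Step 3: Features.}
Let $\mathsf h(z)$ list the $m_0\le(D+1)^{k_0}$ orthonormal Hermite polynomials of degree at most $k_0$. Put $M:=\sqrt{m_0}/\kappa^2$ and
$$
\varphi(z):=M^{-1}\mathsf h(z)\,\mathbf 1_{\{\|\mathsf h(z)\|\le M\}}.
$$
Each action coordinate and each group gets its own block of parameters, with feature vector $\varphi(x/\sqrt{th})$. In period $0$, where the state is deterministic, each coordinate gets one constant feature. The rows of $\phi^i_t$ are then orthogonal and have norm at most one.

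Take as blocks of $\theta$ the Hermite coefficients of the polynomials $MP$, and $\alpha^\star_0(0)$ for period $0$. Each block has norm at most $KM$. By Markov's inequality, $\P^0(\|\mathsf h(Y_t)\|>M)\le\kappa^4$. By \eqref{eq:holder}, this event has $\P^\alpha$-probability at most $K\kappa^2$, and on it the error in each coordinate is at most $\varrho$. Therefore $\E^\alpha\|\phi_t\theta-\alpha^\star_t\|^2\le K\kappa^2$ for all $t$ and $\alpha$. We conclude that
$$
\app(\phi\theta)\le K\kappa,\qquad m+\|\theta\|^2\le(D+1)^{K\kappa^{-12}}.
$$

\paragraph{Step 4: Conclusion.}
Let $k$ be a sufficiently large multiple of $\lceil\kappa^{-12}\rceil$, and let $n=(D+1)^k$. Theorem~\ref{thm:linear}(i) gives $\frac1n\sum_j\sA^j\le K\kappa$. By Lemma~\ref{lem:gap} and Jensen's inequality, the average expected gap is at most $K\sqrt\kappa$. It remains to take for $\kappa$ a small multiple of $\varepsilon^2$.

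If $\mu_0=0$, replace $r^i$ by $r^i-\frac12\mu'\|a^i\|^2$ with $\mu':=\varepsilon/(2T\varrho^2)$. Agent $i$ can make this correction to its observed reward by itself. The new rewards are strongly monotone with constant $\mu'$, and gaps change by at most $\varepsilon/2$. Apply the first case with accuracy $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdg}(ii)]
We hide a random polynomial of degree $k$ in the optimal policy.

\paragraph{Step 1: The games.}
Let $M:=\binom Dk$. Let $\varsigma=(\varsigma_I)$ be independent uniform signs indexed by the $k$-element subsets $I$ of $[D]$. With $z_I:=\prod_{j\in I}z_j$ and a standard Gaussian vector $\cN$, define
$$
P_\varsigma(z):=M^{-1/2}\sum_I\varsigma_Iz_I,\qquad
f_\varsigma(x):=k^{-1/2}\,\E_\cN\big[\operatorname{sign}P_\varsigma(x+k^{-1/2}\cN)\big].
$$
The function $f_\varsigma$ is bounded by one, and it is $1$-Lipschitz by \eqref{eq:heat} below. Take $b=0$, $g=0$ and $r(x,a)=-\frac12(a-f_\varsigma(x))^2$. Let the total reward $R$ take values in $\{-4,0\}$, with conditional mean $\sum_thr(X_t,A_t)$. Assumption~\ref{asm:obs} holds with $\fR_{t+1}=hr(X_t,A_t)$ and $\fg=R-\sum_t\fR_{t+1}$. In this game, $\Gap(\alpha)=\frac12\E^0\sum_th(\alpha_t-f_\varsigma)^2$. Define
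$$
\Lambda(\alpha,\varsigma):=\E^0\sum_{1\le th<2}h\,\alpha_t\,P_\varsigma(X_t/\sqrt{th}).
$$
Since $P_\varsigma$ has Gaussian $L^2$-norm one, Cauchy--Schwarz gives
\begin{equation}
\sqrt{2\,\Gap(\alpha)}\ge\Lambda(f_\varsigma,\varsigma)-\Lambda(\alpha,\varsigma).
\label{eq:lower}
\end{equation}

\paragraph{Step 2: The optimal policy is correlated with $P_\varsigma$.}
Let $v=th\ge1$ and $X':=X_t+k^{-1/2}\cN$. Given $X'$, the coordinates of $X_t$ are independent, with mean vector $vX'/(v+1/k)$. Since $P_\varsigma$ is multilinear and homogeneous,
$$
\E^0\big[f_\varsigma(X_t)P_\varsigma(X_t/\sqrt v)\big]=k^{-1/2}\Big(1+\frac1{kv}\Big)^{-k/2}\E_\cN|P_\varsigma(\cN)|\ge\frac{\E_\cN|P_\varsigma(\cN)|}{\sqrt{ek}}.
$$
Khintchine's inequality states that $\E_\varsigma|P_\varsigma(z)|\ge(\frac1{3M}\sum_Iz_I^2)^{1/2}$. The average $\frac1M\sum_I\cN_I^2$ has mean one. Its variance is at most $3^kk^2/D$, because only intersecting pairs of sets contribute. For large $D$ we thus have $\E_\varsigma\E_\cN|P_\varsigma(\cN)|\ge1/2$, and so $\E_\varsigma\Lambda(f_\varsigma,\varsigma)\ge0.3/\sqrt k$.

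\paragraph{Step 3: The output is not.}
Condition on the learner's internal randomness and on the state paths of the $n$ episodes. These are independent of $\varsigma$. The output is now a function of $n$ bits, so it belongs to a fixed set of at most $2^n$ policies. By Bessel's inequality, each of them has $\Lambda(\alpha,\varsigma)=M^{-1/2}\ip\varsigma{c(\alpha)}$ for a vector with $\|c(\alpha)\|\le1$. The expected maximum of $2^n$ such Rademacher sums is at most $\sqrt{2n\log2/M}\le0.1/\sqrt k$.

By \eqref{eq:lower} and Jensen's inequality, the expected gap averaged over $\varsigma$ is at least $\frac12(0.2)^2/k=1/(50k)$. Some $\varsigma$ attains at least this average.
\end{proof}

\section{Learning along one trajectory}
\label{sec:trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:trajectory}]
Condition on the history before block $n$, including the current state. We view the block as an episode with $H=\ell_n\tau$, $g=0$ and a deterministic initial state. Let $\alpha$ be its random profile. Since $\lambda\le2\rho$, we have $\beta^2(1+\lambda h)\le1$, so the weights $w_t\equiv1$ satisfy \eqref{eq:weights}. Each agent's values and the rewards $R^i_j$ are bounded by $hC_r/(1-\beta)\le(1+1/\rho)C_r$. In particular, $\fb^2\le KN$. Note that $1\le\tau h\le2$, and put
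$$
\cE_n:=\frac1{\ell_n}\,\E_n\sum_{t<H}h\|y^n(X_t)-\alpha^\star(X_t)\|^2.
$$

\paragraph{Step 1: Drift.}
Let $\cF_j$ be the history before the draws of window $j$, and write $\zeta^i_j:=\zeta(\xi^i_j)$. Lemma~\ref{lem:estimate} with $\psi_t=\beta^{(j+1)\tau-t}\phi^i$ gives
\begin{equation}
M^i_j:=\E[R^i_j\zeta^i_j\mid\cF_j]=\delta_n\beta^\tau\,\E\Big[\sum_{j\tau\le t<(j+1)\tau}h\,(\phi^i)^\top G^{i,\alpha}_t\,\Big|\,\cF_j\Big].
\label{eq:window}
\end{equation}
We sum over $j$ and apply Proposition~\ref{prop:drift} with $y^\circ=\alpha^\star$ and $T\delta_n^2\le2$. This gives
$$
\E_n\ip{\widehat G^n}{\theta^\star-\theta^n}\ge\frac\mu{24}\cE_n-\frac{KN}{\ell_n}.
$$

\paragraph{Step 2: Second moment.}
For fixed perturbations, apply Proposition~\ref{prop:energy} to window $j$ alone, with terminal reward $V^\alpha_{(j+1)\tau}$. The gradient field is unchanged, and $\fb^2$, $\|e\|_\alpha^2$ and $\|\Phi^\star\|_\alpha^2$ are all at most $KN$. By \eqref{eq:window}, $\sum_i\|M^i_j\|^2\le KN\delta_n^2$.

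Let $Y^i_j:=R^i_j\zeta^i_j-M^i_j$, so that $\E_n\|Y^i_j\|^2\le Km^2$. For $k>j$, the variable $Y^i_j-\beta^{(k-j)\tau}R^i_k\zeta^i_j$ is $\cF_k$-measurable, while $\E[Y^i_k\mid\cF_k]=0$. Thus
$$
|\E_n\ip{Y^i_j}{Y^i_k}|=\beta^{(k-j)\tau}\,|\E_n\ip{R^i_k\zeta^i_j}{Y^i_k}|\le Km^2e^{-\rho(k-j)}.
$$
It follows that $\E_n\|\sum_jY^i_j\|^2\le Km^2\ell_n$. We bound the penalty term as in Section~\ref{sec:convergence}, and use $\ell_n\delta_n^2=1$ and $\beta^\tau\ge e^{-2\rho}$. The result is $\E_n\|\widehat G^n\|^2\le K(Nm^2+\cE_n)$.

\paragraph{Step 3: Conclusion.}
For a sufficiently small $\eta_\circ$ and $\eta_n\le\eta_\circ$, the two steps yield
$$
\E_n\|\theta^{n+1}-\theta^\star\|^2\le\|\theta^n-\theta^\star\|^2-\frac\mu{24}\eta_n\cE_n+KN\frac{\eta_n}{\ell_n}+KNm^2\eta_n^2 .
$$
With the choices in (i), summation gives $\ell^{-2}\sum_{n\le\ell^2}\E[\cE_n]\le K(Nm^2+\|\theta^\star\|^2)/\ell$. Since $\|A_t-\alpha^\star\|^2\le2\|y^n-\alpha^\star\|^2+KN/\ell$ and $\ell^3\le S\le2\ell^3$, this proves (i).

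In (ii), block $n$ consists of $n$ pairs of windows, so $\cE_n\ge\frac\sigma2\|\theta^n-\theta^\star\|^2$. Lemma~\ref{lem:sa} applies with $\kappa=1$ and $c=\mu\sigma\omega/48$. The claim follows because $S_n$ is of order $n^2$.
\end{proof}

\appendix

\section{Proof of the estimates}
\label{app:estimates}

\begin{proof}[Proof of Lemma~\ref{lem:regularity}]
The Gaussian kernel is smooth in $a$, and the integral in Assumption~\ref{asm:info} equals $\exp(h\|B(x)(a-a')\|^2)$. This gives $\iota=C^2$.

Let $\sS_uf(x):=\E f(x+\sqrt u\,\cN)$, and let $[\,\cdot\,]$ denote the $\frac12$-H\"older seminorm. The first and second derivatives of $\sS_uf$ along a unit vector $v$ are obtained by inserting the factors $\ip v\cN/\sqrt u$ and $(\ip v\cN^2-1)/u$ in the expectation. Therefore, in every dimension,
\begin{equation}
\|\nabla\sS_uf\|\le\frac{\|f\|_\infty}{\sqrt u},\qquad
\|\nabla^2\sS_uf\|\le\frac{2\|f\|_\infty}u,\qquad
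[\nabla\sS_uf]\le\frac{2\|f\|_\infty}{u^{3/4}},
\label{eq:heat}
\end{equation}
where the third bound interpolates between the first two.

We construct the solution backward in time. Suppose that it is known after period $t$, and put $U_s:=\sS_hV^\star_{s+1}$ for $t\le s<H$. Then $hq_s(x,a)=hr(x,a)+U_s(x+hb(x,a))$. For $t<s<H$, we may therefore write
$$
V^\star_s=U_s+hf_s,\qquad\|f^i_s\|_\infty\le K_2z_s,\qquad z_s:=1+\max_i\|\nabla U^i_s\|_\infty,
$$
where $K_2$ is a bound on $|r^i|$ and $\|b\|$. Iterating $U_t=\sS_h(U_{t+1}+hf_{t+1})$ gives
\begin{equation}
U_t=\sS_{(H-t)h}\,g+\sum_{t<s<H}h\,\sS_{(s-t)h}f_s .
\label{eq:duhamel}
\end{equation}
By \eqref{eq:heat}, $z_t\le1+C+K_2\sum_{t<s<H}h\,z_s\,((s-t)h)^{-1/2}$. Choose $c$ with $K_2\int_0^\infty e^{-cu}u^{-1/2}\d u\le\frac12$. Comparing the sum with this integral shows, by induction, that $z_t\le2(1+C)e^{c(H-t)h}$. Hence $\nabla U_t$ and all the $f_s$ are bounded by $K$. Using \eqref{eq:heat} and \eqref{eq:duhamel} once more,
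$$
[\nabla U^i_t]\le K,\qquad\|\nabla^2U^i_t\|\le K(1+\log H).
$$
Now
$$
\Phi^i_t(x,a)=\nabla_{a^i}r^i(x,a)+B^i(x)^\top\nabla U^i_t(x+hb(x,a)).
$$
Stacked over $i$, the second terms have Lipschitz constant at most $Kh(1+\log(T/h))$ in $a$. Choose $h_0$ so that this is at most $\mu_0/2$ for $h\le h_0$. The inequalities of Assumption~\ref{asm:game} then hold in period $t$.

The variational inequality in \eqref{eq:nash} has a solution by Brouwer's theorem. Testing two such inequalities against each other gives, for $s\ge t$,
\begin{equation}
\|\alpha^\star_t(x)-\alpha^\star_s(x')\|\le\frac2{\mu_0}\sup_a\|\Phi_t(x,a)-\Phi_s(x',a)\|.
\label{eq:selector}
\end{equation}
Thus $\alpha^\star_t$ is unique and continuous, and $V^\star_t$ is bounded and measurable. This completes the induction.

Bounded Lipschitz functions are $\frac12$-H\"older, so $[\Phi_t(\cdot,a)]\le K$. For $t<s<H$ and $u=(s-t)h$, we have $U_t=\sS_uU_s+\sum_{t<j\le s}h\,\sS_{(j-t)h}f_j$. Consequently,
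$$
\|\nabla U^i_t-\nabla U^i_s\|_\infty\le K\,\E\|\sqrt u\,\cN\|^{1/2}+K\sqrt u\le K(Du)^{1/4}.
$$
Inserting these two bounds in \eqref{eq:selector} completes the proof.
\end{proof}

\end{document}
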